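\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\cK{\mathcal{K}}
\def\heta{\hat\eta}
\def\barq{\bar q}
\def\bgamma{\bar\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wide ReLU networks maximize the margin\\ with momentum, but not without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A very wide two-layer ReLU network trained on the logistic loss is commonly
  expected to approach the globally maximal margin. This paper shows that the
  expectation is wrong for gradient descent, and right for gradient descent with
  momentum. For almost every dataset, the heavy ball method with a constant step
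  size and an arbitrarily small random initial velocity converges to exactly the
  global maximum margin, at every sufficiently large finite width. The only
  requirement is that the infinite-width network fits the data with a positive
  margin, which we prove for large initializations and small steps. Prior results for
  general data assume that the dual variables converge, and either exclude the ReLU
  or make further assumptions on the trajectory. On the other hand, we construct
  nondegenerate data in the plane on which gradient descent, with Gaussian
  initialization and arbitrarily small steps, fits the data but reaches at most $4/5$
  of the maximum margin, even at infinite width. Both results come from a primal-dual
  analysis. The dual variables solve a convex problem restricted to the activation
  patterns in use; momentum keeps every pattern available, whereas gradient descent
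  can lose one permanently.
\end{abstract}

\section{Introduction}

An overparameterized classifier can fit its training set in many ways, and the
training algorithm decides which one is returned. For linear classifiers this
implicit bias is well understood. Gradient descent maximizes the $\ell_2$ margin
\citep{soudry}, and \citet{jt_dual} explain why: the normalized loss derivatives are
dual variables which solve the dual margin problem. They ask whether this analysis
extends to two-layer networks, and to stochastic and accelerated methods.

For two-layer networks, the expected answer is due to \citet{cb_margin}. A wide
network should attain the largest margin achievable at \emph{any} width, a quantity
which adapts to low-dimensional structure and can be far larger than the kernel
margin. Their main theorem assumes that the dual variables and the normalized weights
converge, and that the neurons are differentiable. It therefore leaves out the ReLU,
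their motivating example. We treat the ReLU directly, with the following results.
\begin{itemize}
  \item With any momentum parameter $\beta\in(0,1)$, sufficiently wide ReLU networks
  converge to the global maximum margin on almost every dataset
  (cf.\ Theorem~\ref{thm:global}). The algorithm is the usual one, with the logistic
  loss, a constant step size, and full batches or mini-batches. The one change is
  that the velocity starts from a Gaussian of arbitrarily small variance instead of
  from zero. We need the infinite-width network to fit the data, and prove that it
  does when the initialization is large and the step size is small
  (cf.\ Theorem~\ref{thm:assumptions}).

  \item With $\beta=0$ the same statement is false (cf.\ Theorem~\ref{thm:counter}).
  There are data satisfying all of our assumptions on which gradient descent stops at
  $4/5$ of the maximum margin or less, however wide the network and however small the
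  step size. On the same data, every sufficiently small positive $\beta$ attains the
  maximum.

  \item At every width, and with or without momentum, the limiting margin is the
  value of one of finitely many explicit convex dual problems. For almost every
  dataset, the averaged dual variables converge to its solution
  (cf.\ Theorem~\ref{thm:dual}).
\end{itemize}

The dual problem in the last item involves only the activation patterns that the
network uses. Its solution is globally optimal unless some other neuron would grow
faster than the network does, so everything depends on whether such a neuron is still
present late in training. A heavy ball step is a bijection of position--velocity space
with constant Jacobian, however discontinuous the gradient may be. An infinitely wide
network thus contains every kind of neuron at every time. A gradient step, by
contrast, tears parameter space along the kinks of the ReLU, and the gaps need not be
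refilled. As in \citep{cb_margin}, our argument does not quantify the required width.

\subsection{Related work}

For homogeneous networks, gradient flow approaches KKT points of the margin problem
\citep{lyu_li} and converges in direction \citep{jt_dir}. \citet{schechtman} obtain
stationarity for the stochastic subgradient method on nonsmooth networks. Like them,
we use the differential inclusion method of \citet{bhs} and \citet{davis}; we need
estimates that are uniform in the width. The link between two-layer ReLU networks and
convex programs over activation patterns is due to \citet{pilanci}, and
\citet{wang_pilanci} develop it for KKT points of the margin problem.

Global optimality is known for special data \citep{phuong,lyu_simple,wang_pilanci},
under a covering condition on the trajectory \citep{jt_dir}, and for a regularized
method that keeps adding new neurons \citep{wei}. The idea that a suboptimal limit is
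overtaken by a faster growing neuron comes from \citet{cb_global,cb_margin}; see
\citep{petit} for a recent extension. The ReLU results in
\citep[Theorem 5]{cb_margin} and \citep{wojtowytsch} concern inputs with a density,
and assume convergence and regularity properties of the trajectory.

Earlier examples of suboptimal margins use few neurons \citep{vardi}, or fix the width
and then shrink the initialization \citep{lyu_simple}. The closest work to
Theorem~\ref{thm:counter} is \citep{boursier}, where gradient flow on the squared loss
fails to fit the data at every width. Their initialization prevents output weights
from changing sign. Gaussian initialization has full support and allows sign changes,
which can repopulate an emptied region; ruling this out is most of our construction.

Momentum does not change the implicit bias of linear classifiers \citep{wang_momentum},
though it can improve the rate \citep{jst}. For smooth homogeneous networks,
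\citet{gronich} prove KKT guarantees for momentum methods. Invertibility of the heavy
ball map is used by \citet{oneill} to show that it avoids strict saddles of smooth
functions.

\subsection{Preliminaries and assumptions}

The data are $(x_i,y_i)_{i=1}^n$, with $x_i\in\R^d$, $0<\|x_i\|\le1$ and
$y_i\in\{-1,+1\}$. We write $z^+=\max\{z,0\}$, and $\Delta_n$ for the probability
simplex. A neuron is a pair $\theta=(w,a)\in\R^{d+1}$. Define
\[
  \varphi_i(\theta):=y_ia\ip{w}{x_i}^+,\qquad
  B_i\theta:=y_i\bigl(ax_i,\ip{w}{x_i}\bigr),\qquad
  \nabla\varphi_i(\theta):=\1[\ip{w}{x_i}>0]\,B_i\theta,
\]
the last being the gradient computed by backpropagation. The symbol $\E$ denotes the
average over the $m$ neurons of the network, or the expectation over a random neuron
when $m=\infty$. At time $t$ the network predicts
$\Phi_t(x):=\E\,a_t\ip{w_t}{x}^+$. Its outputs, squared norm and normalized margin are
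\[
  p_{t,i}:=\E\,\varphi_i(\theta_t),\qquad M_t:=\E\|\theta_t\|^2,\qquad
  \gamma_t:=\min_ip_{t,i}/M_t.
\]
The global maximum margin is $\bgamma:=\max_\nu\min_i\int\varphi_i\,d\nu$, where $\nu$
ranges over probability measures on the unit sphere. This is the $\mathcal F_1$ margin
of \citet{cb_margin}. With $g_q:=\sum_iq_i\varphi_i$, weak duality reads
\begin{equation}\label{eq:weak}
  \gamma_t\le\bgamma\le f(q):=\max_{\|\theta\|=1}g_q(\theta)
  \qquad\text{for all }q\in\Delta_n.
\end{equation}

Let $\ell(z):=\ln(1+e^z)$, so that $e^{-z^+}/2\le\ell'(-z)\le e^{-z^+}$. Every neuron
follows
\begin{equation}\label{eq:update}
  v_{t+1}=\beta v_t+\eta\sum_{i=1}^nb_{t,i}\,\ell'(-p_{t,i})\nabla\varphi_i(\theta_t),
  \qquad\theta_{t+1}=\theta_t+v_{t+1}.
\end{equation}
This is the heavy ball method on the risk $\sum_ib_{t,i}\ell(-p_{t,i})$, with the
mean-field step size $\eta m$. The batch weights $b_t\in\Delta_n$ are fixed in advance.
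Time is divided into epochs of $K$ steps, and within each epoch the $b_t$ average to
the uniform distribution. Full-batch training is the case $K=1$, and random
reshuffling is covered by conditioning on the order. The initial values
$\theta_0\sim N(0,\sigma^2I)$ and $v_0\sim N(0,\rho^2I)$ are independent, with
$\sigma,\rho>0$. The network of width $m$ uses the first $m$ terms of one i.i.d.\
sequence of such pairs.

Following \citet{jt_dual}, we separate the update into a normalized step size
$\heta_t>0$ and a dual variable $q_t\in\Delta_n$:
\[
  (1-\beta)\,\heta_t\,q_{t,i}:=\eta\,b_{t,i}\,\ell'(-p_{t,i}),
  \qquad\text{so that}\qquad
  v_{t+1}=\beta v_t+(1-\beta)\heta_t\nabla g_{q_t}(\theta_t).
\]
For an activation pattern $s\in\{-1,0,1\}^n$, let $\Pi_s$ be the projection onto the
orthogonal complement of $\{x_i:s_i=0\}$. Let $Z_s$ be the matrix whose $i$-th row is
$\1[s_i=1]\,y_i(\Pi_sx_i)^\top$. Each nonempty set $S$ of patterns defines a
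\emph{restricted dual problem}
\[
  \gamma_S:=\min_{q\in\Delta_n}f_S(q),\qquad
  f_S(q):=\tfrac12\max_{s\in S}\|Z_s^\top q\|.
\]
For a single pattern, this is the dual of a linear margin problem. Let $\Gamma$ be the
finite set of positive values $\gamma_S$.

\begin{assumption}\label{as:data}
  We have $\bgamma>0$. Moreover, for each $\gamma\in\Gamma$, all restricted dual
  problems with value $\gamma$ have the same unique minimizer, denoted
  $\barq(\gamma)$.
\end{assumption}

\begin{assumption}\label{as:fit}
  For $m=\infty$, it holds that $M_t\to\infty$ and $\liminf_t\gamma_t>0$.
\end{assumption}

Section~\ref{sec:assumptions} shows that Assumption~\ref{as:data} holds for almost
every dataset, and that Assumption~\ref{as:fit} can always be arranged by the choice of
$\sigma$, $\rho$ and $\eta$.

\section{A primal-dual analysis at every width}\label{sec:dual}

Call a time $t$ \emph{$\epsilon$-settled} if $M_t\ge1/\epsilon$ and
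$\E\|v_t\|^2\le\epsilon^2M_t$. For $T\in(0,1]$, the \emph{window} of length $T$
starting at $t$ ends at the first $t'$ with $\sum_{t\le j<t'}\heta_j\ge T$. Our first
result describes what happens after a settled time with positive margin.

\begin{theorem}\label{thm:dual}
  Fix the data, $K$, $\bar\beta<1$ and $\bar\eta$. For every $c>0$ with
  $c\notin\Gamma$, there is $\epsilon>0$ such that the following holds for all
  $m\le\infty$, all $\beta\in[0,\bar\beta]$ and all $\eta\le\bar\eta$. If some time
  $t_0$ is $\epsilon$-settled and $\gamma_{t_0}\ge c$, then:
  \begin{enumerate}
    \item $M_t\to\infty$, $\E\|v_t\|^2/M_t\to0$, and
    $\sum_{t\ge t_0}\heta_t^2\le\eta$;
    \item $\gamma_t$ converges to some $\gamma_\infty\in\Gamma$ with
    $\gamma_\infty\ge c$;
    \item under Assumption~\ref{as:data}, for windows of any fixed length,
    $\sum_{t\le j<t'}\heta_j\bigl(q_j-\barq(\gamma_\infty)\bigr)\to0$ as
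    $t\to\infty$.
  \end{enumerate}
\end{theorem}

Two features of Theorem~\ref{thm:dual} matter later.
\begin{itemize}
  \item The third part replaces the dual convergence assumption of
  \citet{cb_margin}. It concerns averages, which is enough because a neuron moves very
  little in one step.
  \item Neither $\epsilon$ nor $\Gamma$ depends on the width. A finite network whose
  margin once comes close to $\bgamma$ at a settled time must therefore converge to
  $\bgamma$ exactly.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:dual}}

Since $\|\nabla g_q(\theta)\|\le\|\theta\|$, unrolling \eqref{eq:update} gives, for
each neuron and all $j>t$,
\begin{equation}\label{eq:basic}
  \|\theta_j-\theta_t\|\le\frac{\|v_t\|}{1-\beta}+\sum_{t\le l<j}\heta_l\|\theta_l\|,
  \qquad
  \|v_j\|\le\beta^{j-t}\|v_t\|+\max_{t\le l<j}\heta_l\|\theta_l\|.
\end{equation}
Every window ends. Indeed, if $\sum_t\heta_t<\infty$, then \eqref{eq:basic} and
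Gr\"onwall's inequality bound $M_t$ and hence $p_t$, so that $\inf_t\heta_t>0$, a
contradiction.

We first identify the limits of windows with small steps. Within a window starting at
$t$, put $\tau_j:=\sum_{t\le l<j}\heta_l$, and regard the dual variables as the step
function equal to $q_j$ on $[\tau_j,\tau_{j+1})$.

\begin{lemma}\label{lem:limit}
  Take a sequence of windows of length $T$, possibly from different runs with
  $\beta\le\bar\beta$. In each, let $\E$ average over some population of neurons driven
  by that run's $(\heta_j,q_j)$. Suppose that $\max_{t\le j<t'}\heta_j\to0$ and
  $\E\|v_t\|^2/\E\|\theta_t\|^2\to0$. Along a subsequence, the dual variables converge
  weakly to some $q:[0,T]\to\Delta_n$, and there is a random Lipschitz curve
  $\theta(\cdot)$ with $\|\theta(0)\|=1$ such that
  \begin{equation}\label{eq:conv}
    \max_{t\le j\le t'}\left|\frac{\E H(\theta_j)}{\E\|\theta_t\|^2}
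    -\E H\bigl(\theta(\min\{\tau_j,T\})\bigr)\right|\to0
  \end{equation}
  for every continuous, positively $2$-homogeneous $H$. Almost surely, for almost
  every $\tau$,
  \begin{equation}\label{eq:incl}
    \dot\theta=\sum_iq_i\chi_iB_i\theta,\qquad\text{where }\chi_i\in[0,1],
    \text{ and }\chi_i=\1[\ip{w}{x_i}>0]\text{ if }\ip{w}{x_i}\ne0,
  \end{equation}
  and
  \begin{equation}\label{eq:chain}
    \sum_iq_i\frac{d}{d\tau}\varphi_i(\theta)=\|\dot\theta\|^2,\qquad
    \ip{\theta}{\dot\theta}=2g_q(\theta).
  \end{equation}
\end{lemma}
\begin{proof}
  The points $\xi_j:=\theta_j+\beta v_j/(1-\beta)$ satisfy
  $\xi_{j+1}=\xi_j+\heta_j\nabla g_{q_j}(\theta_j)$. Let
  $R:=\|\theta_t\|+\|v_t\|/(1-\beta)$. By \eqref{eq:basic}, $\|\theta_j\|\le e^2R$
  throughout the window. To each neuron with $R>0$, attach the number $\|v_t\|/R$ and
  the piecewise linear curve through the points $(\tau_j,\xi_j/R)$. These curves are
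  uniformly bounded and Lipschitz, so the pairs lie in a fixed compact set. Weight the
  neurons by $R^2/\E R^2$, and pass to a subsequence along which the laws of the pairs
  and the dual step functions converge weakly.

  By hypothesis, $\E R^2/\E\|\theta_t\|^2\to1$, and $\|v_t\|/R\to0$ in probability
  under the weighted law. By \eqref{eq:basic}, also
  $\max_j\|\xi_j-\theta_j\|/R\to0$ in probability. This proves \eqref{eq:conv}.

  Every curve in the support of the limiting law is a uniform limit of normalized
  trajectories with $\|v_t\|/R\to0$. Along these trajectories, take a weak limit of the
  step functions $q_{j,i}\1[\ip{w_j}{x_i}>0]$. It lies between $0$ and $q_i$. It equals
  $q_i$ where the limiting curve has $\ip{w}{x_i}>0$, and $0$ where $\ip{w}{x_i}<0$.
  Passing to the limit in the recursion for $\xi_j$ gives \eqref{eq:incl}.

  A Lipschitz function has derivative zero almost everywhere on its zero set. Applying
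  this to $\ip{w}{x_i}$ and to $\varphi_i(\theta)$ gives
  $\frac{d}{d\tau}\varphi_i(\theta)=\chi_i\ip{B_i\theta}{\dot\theta}$ almost
  everywhere. Together with $\chi_i\ip{B_i\theta}{\theta}=2\varphi_i(\theta)$, this
  proves \eqref{eq:chain}.
\end{proof}

The matrices $Z_s$ arise from neurons that grow without turning.

\begin{lemma}\label{lem:radial}
  Let $\theta\ne0$ have pattern $s_i=\operatorname{sign}\ip{w}{x_i}$. Then
  $g_q(\theta)\le\frac12\|Z_s^\top q\|\|\theta\|^2$ for all $q$. If moreover
  $2\gamma\theta=\sum_iq_i\chi_iB_i\theta$ with $\gamma>0$ and $\chi$ as in
  \eqref{eq:incl}, then $\|Z_s^\top q\|=2\gamma$.
\end{lemma}
\begin{proof}
  Since $\Pi_sw=w$, we have $g_q(\theta)=a\ip{w}{Z_s^\top q}$, which gives the first
  claim. For the second, let $z:=\sum_iq_i\chi_iy_ix_i$, so that $2\gamma w=az$ and
  $2\gamma a=\ip{z}{w}$. Here $a\ne0$, since otherwise $\theta=0$. Hence $z$ is
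  parallel to $w$, so $z=\Pi_sz=Z_s^\top q$. Combining the two equations gives
  $\|z\|=2\gamma$.
\end{proof}

Next we show that the limiting margin increases unless $q$ solves a restricted dual
problem.

\begin{lemma}\label{lem:monotone}
  In Lemma~\ref{lem:limit}, suppose each population is the whole network, that
  $M_t\to\infty$, and that $\liminf\gamma_t\ge0$ along the sequence. Let
  $P_i:=\E\varphi_i(\theta)$, $M:=\E\|\theta\|^2$ and $\gamma:=\min_iP_i/M$, as
  functions of $\tau$. Then almost everywhere
  \begin{equation}\label{eq:monotone}
    \dot M=4\gamma M,\qquad\dot\gamma=\E\|\dot\theta-2\gamma\theta\|^2/M.
  \end{equation}
  If $\gamma$ is a positive constant, then for almost every $\tau$ there is $S$ such
  that $\gamma_S=\gamma$ and $q(\tau)$ minimizes $f_S$.
\end{lemma}
\begin{proof}
  In the variable $\tau$, the length of an epoch tends to zero. Consider a closed
  interval on which $P_i>P_k^++2\delta$. Far enough along the sequence, any two steps
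  $j,j'$ of an epoch inside this interval satisfy
  $\ell'(-p_{j,i})\le2e^{-\delta M_t}\ell'(-p_{j',k})$. Since examples $i$ and $k$
  receive the same batch weight in each epoch, $q_i$ vanishes on the interval.
  Similarly, $\ell'(-p_{j,k})\to1=\sup\ell'$ where $P_k<0$. Thus, almost everywhere,
  \[
    P_i>(\min\nolimits_kP_k)^+\ \Longrightarrow\ q_i=0,\qquad\qquad
    P_k<0\ \Longrightarrow\ q_k=\max\nolimits_iq_i.
  \]
  Let $Q:=\sum_i(-P_i)^+$, so $Q(0)=0$. Almost everywhere on $\{Q>0\}$, these two facts
  and \eqref{eq:chain} give
  $-\dot Q\max_iq_i=\sum_iq_i\dot P_i=\E\|\dot\theta\|^2\ge0$. Hence $Q\equiv0$, and
  $q$ is supported on the minimizers of $P_i$.

  It follows that $\sum_iq_iP_i=\gamma M$ and
  $\sum_iq_i\dot P_i=\frac{d}{d\tau}(\gamma M)$ almost everywhere. By
  \eqref{eq:chain}, $\E\ip{\theta}{\dot\theta}=2\gamma M$ and
  $\frac{d}{d\tau}(\gamma M)=\E\|\dot\theta\|^2$, which rearrange to
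  \eqref{eq:monotone}.

  Now let $\gamma$ be a positive constant. For almost every $\tau$, we have
  $\dot\theta=2\gamma\theta$ almost surely. Let $S$ be the set of patterns which have
  positive probability at such a time. Lemma~\ref{lem:radial} gives
  $f_S(q(\tau))=\gamma$, and also
  $\gamma M\le\E g_{q'}(\theta)\le f_S(q')M$ for every $q'\in\Delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
  Let $t$ be $\epsilon$-settled with $\gamma_t\ge c$. By \eqref{eq:basic} and
  $|\varphi_i(\theta)-\varphi_i(\theta')|\le(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|$,
  there is $T=T(c)$ such that, for all small $\epsilon$, we have $\gamma_j\ge c/2$ and
  $M_j\ge M_t/2$ for $t\le j<t'$. Therefore, for small $\epsilon$,
  \begin{equation}\label{eq:steps}
    \heta_j\le\frac{\eta\,e^{-cM_t/4}}{1-\bar\beta}\le\epsilon^2
    \qquad\text{for }t\le j<t'.
  \end{equation}

  We claim that $\gamma_{t'}\ge c$ and $M_{t'}\ge e^{cT}M_t$ whenever $\epsilon$ is
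  small enough. Otherwise, apply Lemma~\ref{lem:monotone} to a sequence of violations
  with $\epsilon\to0$. The limit has $\gamma(0)\ge c$, and hence $M(T)\ge e^{4cT}$. It
  also has $\gamma(T)>c$, because $\gamma\equiv c$ would imply $c\in\Gamma$. This
  contradicts \eqref{eq:conv}.

  The window has at least $T/\epsilon^2$ steps. By \eqref{eq:basic} and
  \eqref{eq:steps}, the time $t'$ is therefore $e^{-cT}\epsilon$-settled when
  $\epsilon$ is small, and the claim can be iterated. The norm grows geometrically
  from window to window, and \eqref{eq:basic} and \eqref{eq:steps} give part~1.

  Now take any $c'\notin\Gamma$ with $0<c'<\limsup_t\gamma_t$. By part~1, we can
  restart the argument with $c'$ at a late time. The margin is then at least $c'$ at
  the start of every subsequent window, and by Lemma~\ref{lem:monotone} it is at least
  $c'-o(1)$ inside them. Thus $\liminf_t\gamma_t\ge c'$, so $\gamma_t$ converges to
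  some $\gamma_\infty\ge c$.

  Every limit of windows with $t\to\infty$ now has $\gamma\equiv\gamma_\infty$. By
  Lemma~\ref{lem:monotone}, $\gamma_\infty\in\Gamma$. Under Assumption~\ref{as:data},
  every such limit also has $q\equiv\barq(\gamma_\infty)$, which is part~3.
\end{proof}

\section{Momentum finds the global maximum margin}\label{sec:global}

Theorem~\ref{thm:dual} leaves finitely many candidates for the limiting margin. Our
main result is that momentum selects the best possible margin.

\begin{theorem}\label{thm:global}
  Let $\beta\in(0,1)$ and $\eta,\sigma,\rho>0$, and suppose
  Assumptions~\ref{as:data} and~\ref{as:fit} hold. Then for $m=\infty$, and almost
  surely for all sufficiently large finite $m$,
  \[
    \lim_{t\to\infty}\gamma_t=\bgamma.
  \]
  Moreover, the window averages of $q_t$ converge to a minimizer of the unrestricted
  dual objective $f$.
\end{theorem}

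In particular, every limit point of the normalized predictors $\Phi_t/M_t$ is a global
maximum margin classifier. There is no approximation error at finite width.

\subsection{Proof of Theorem~\ref{thm:global}}

The following lemma is the only place where $\beta>0$ is needed.

\begin{lemma}\label{lem:density}
  If $\beta>0$ and $m=\infty$, then for every $t$, the pair $(\theta_t,v_t)$ has an
  almost everywhere positive density on $\R^{2(d+1)}$.
\end{lemma}
\begin{proof}
  When $m=\infty$, the sequence $(\heta_t,q_t)$ is deterministic. One step is the
  composition of the three maps
  \[
    (\theta,v)\mapsto(\theta,\beta v),\qquad
    (\theta,v)\mapsto\bigl(\theta,v+(1-\beta)\heta_t\nabla g_{q_t}(\theta)\bigr),\qquad
    (\theta,v)\mapsto(\theta+v,v).
  \]
  The first is linear and invertible. The other two are measurable bijections, and they
  preserve Lebesgue measure by Fubini's theorem.
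\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
  We begin with $m=\infty$, and check that Theorem~\ref{thm:dual} applies. Let
  $D_t:=\E\ip{\theta_t}{v_t}$. Once $\gamma_t\ge0$,
  \[
    \E\ip{\theta_t}{v_{t+1}}=\beta D_t+2(1-\beta)\heta_t\ip{q_t}{p_t}\ge\beta D_t.
  \]
  Hence $D_{t+1}\ge\beta D_t$ and $M_{t+1}\ge M_t+2\beta D_t\ge M_t-o(1)$. The ratio
  $r_t:=(\E\|v_t\|^2/M_t)^{1/2}$ thus satisfies
  $r_{t+1}\le(1+o(1))(\beta r_t+\heta_t)$. Assumption~\ref{as:fit} gives
  $\heta_t\to0$, so $r_t\to0$. By Theorem~\ref{thm:dual}, $\gamma_t\to\gamma_\infty$,
  and every limit of late windows has $q\equiv\barq:=\barq(\gamma_\infty)$. From now on
  windows have length $1$, so \eqref{eq:monotone} gives
  \begin{equation}\label{eq:growth}
    M_{t'}/M_t\to e^{4\gamma_\infty}.
  \end{equation}

  Suppose that $f(\barq)>\gamma_\infty$. Choose $\gamma_\infty<c'<c<f(\barq)$ such that
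  $2c$ is none of the finitely many numbers $\|Z_s^\top\barq\|$, and consider the
  nonempty open set
  \[
    U:=\bigl\{(\theta,v):g_{\barq}(\theta)>c\|\theta\|^2,\
    \|v\|<\epsilon\|\theta\|\bigr\}.
  \]
  We claim that for some $\epsilon>0$ and all large $t$, a neuron in $U$ at time $t$ is
  in $U$ at time $t'$, and satisfies $\|\theta_{t'}\|^2\ge e^{4c'}\|\theta_t\|^2$.

  To see this, take any sequence of neurons in $U$ with $\epsilon\to0$ and
  $t\to\infty$, and apply Lemma~\ref{lem:limit} to these one-neuron populations. Along
  the limiting curve, \eqref{eq:chain} shows that $u:=g_{\barq}(\theta)/\|\theta\|^2$
  satisfies
  \[
    u(0)\ge c,\qquad\dot u=\frac{\|\dot\theta-2u\theta\|^2}{\|\theta\|^2},\qquad
    \frac{d}{d\tau}\ln\|\theta\|^2=4u.
  \]
  Lemma~\ref{lem:radial} and the choice of $c$ exclude $u\equiv c$. Hence $u(1)>c$ and
  $\|\theta(1)\|^2>e^{4c'}$. This proves the claim for a small $\epsilon$, except for
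  the velocity bound at time $t'$. With $\epsilon$ fixed, that bound follows for large
  $t$ from \eqref{eq:basic} and $\heta_t\to0$.

  By Lemma~\ref{lem:density}, a positive fraction of the neurons lies in $U$ at such a
  time. Their squared norms grow by a factor of at least $e^{4c'}$ in every later
  window, which contradicts \eqref{eq:growth}. Therefore $f(\barq)\le\gamma_\infty$,
  and \eqref{eq:weak} yields $\gamma_\infty=\bgamma=f(\barq)=\min f$.

  It remains to treat finite widths. For fixed $t$, the state $(\theta_t,v_t)$ is a
  function of $(\theta_0,v_0)$ and of the earlier outputs $(p_j)_{j<t}$, and its norm
  is at most a constant times $\|(\theta_0,v_0)\|$. By Lemma~\ref{lem:density}, almost
  no neuron of the infinite network ever has $\ip{w_j}{x_i}=0$. For almost every
  $(\theta_0,v_0)$, the state is therefore continuous in $(p_j)_{j<t}$ at the
  infinite-width values. Apply the strong law of large numbers to each of
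  $\varphi_i(\theta_t)$, $\|\theta_t\|^2$ and $\|v_t\|^2$ at these values, and to its
  oscillation over a small neighborhood of them. By dominated convergence and induction
  on $t$, the quantities $p_t$, $M_t$ and $\E\|v_t\|^2$ converge almost surely to their
  infinite-width values as $m\to\infty$.

  Choose $c\in(0,\bgamma)$ with $[c,\bgamma)\cap\Gamma=\emptyset$, and take $\epsilon$
  from Theorem~\ref{thm:dual}. Some time $t_0$ is $(\epsilon/2)$-settled with
  $\gamma_{t_0}>c$ for the infinite network. It is then $\epsilon$-settled with
  $\gamma_{t_0}\ge c$ for all large $m$. For these widths the margin converges to an
  element of $\Gamma\cap[c,\bgamma]=\{\bgamma\}$, and the dual averages converge to
  $\barq(\bgamma)=\barq$.
\end{proof}

\section{Gradient descent can miss it at infinite width}\label{sec:counter}

Momentum is not merely a convenience in the preceding proof.

\begin{theorem}\label{thm:counter}
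  For every $\sigma>0$, there is a linearly separable dataset in $\R^2$ satisfying
  Assumption~\ref{as:data} such that the following holds for full-batch training with
  any sufficiently small $\eta$.
  \begin{enumerate}
    \item Let $\beta=0$. For $m=\infty$, and almost surely for all large finite $m$,
    \[
      M_t\to\infty\qquad\text{and}\qquad
      0<\lim_{t\to\infty}\gamma_t\le\tfrac45\,\bgamma.
    \]
    \item Fix $\rho>0$, and let $\beta>0$ be sufficiently small. For $m=\infty$, and
    almost surely for all large finite $m$, we have $\gamma_t\to\bgamma$.
  \end{enumerate}
\end{theorem}

Let $e(\phi)$ be the unit vector at angle $\phi$, measured in degrees. The examples lie
along five directions:
\begin{center}
\begin{tabular}{c|ccccc}
  $i$ & $1$ & $2$ & $3$ & $4$ & $5$\\\hline
  direction $e_i$ & $e(50)$ & $e(-50)$ & $e(0)$ & $e(50+\alpha)$ & $e(140+\zeta)$\\
  label & $+1$ & $+1$ & $+1$ & $+1$ & $-1$\\
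  norm & $r$ & $r$ & $\zeta$ & $k$ & $k$\\
  copies & $1/r$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
Here $1\gg\alpha\gg k\gg\zeta\gg r$. The norm of each example may be multiplied by its
own factor in $[1,1.01]$. By Theorem~\ref{thm:assumptions}, almost every choice of
these factors satisfies Assumption~\ref{as:data}.

The short examples in directions $1$ and $2$ determine the margin. The best network
serves both with one neuron near $e(0)$, which lies in the arc $C:=(-40,40)$ where both
are active. Gradient descent empties this arc in two phases.

In the first phase, directions $3$ and $4$ turn neurons with $a<0$ clockwise out of an
arc containing $C$, while the kink of direction $5$ stops others from entering behind
them. Afterwards every neuron near $C$ has $a>0$, so sign changes cannot supply new
neurons there. In the second phase, the long examples are already well classified, and
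the copies of direction $1$ pull the remaining neurons out of $C$. By the time
direction $2$ carries substantial dual weight, it has to be served separately.

The copies play the same role as in the $\ln(n)$ lower bound of \citet{jt_dual}: they
dominate the dual variable for a normalized time of order $\ln(n)$. For a linear
classifier this only delays convergence, whereas here it changes the limit. The full
proof is in Appendix~\ref{app:counter}.

\section{Data and initializations satisfying the assumptions}\label{sec:assumptions}

The next result turns Theorem~\ref{thm:global} into a statement with no hypothesis on
the trajectory.

\begin{theorem}\label{thm:assumptions}
  \begin{enumerate}
    \item If $\bgamma>0$, then the rescaled data $(x_i/h_i,y_i)$ satisfy
    Assumption~\ref{as:data} for almost every $h\in(0,\infty)^n$. If $d\ge2$, then for
    any labels, Assumption~\ref{as:data} holds for almost every $(x_1,\dots,x_n)$.
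    \item Suppose $\bgamma>0$, and fix $\beta<1$ and $K$. There is $\delta>0$ such
    that Assumption~\ref{as:fit} holds whenever $\sigma\ge1/\delta$,
    $\rho\le\delta\sigma$ and $\eta\le\delta$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Rescaling leaves the projections $\Pi_s$ unchanged, and does not affect whether
  $\bgamma$ or $\gamma_S$ is positive. If $\gamma_S>0$, the substitution
  $q_i=\gamma_S(h)h_i\lambda_i$ shows that the rescaled value satisfies
  \[
    V_S(h):=\frac1{\gamma_S(h)}
    =\max\bigl\{\ip{h}{\lambda}:\lambda\ge0,\ f_S(\lambda)\le1\bigr\}.
  \]
  Thus $V_S$ is the support function of a compact convex set, and the dual minimizers
  correspond to its subgradients. For almost every $h$, all the $V_S$ are
  differentiable. Moreover, the gradient of the Lipschitz function $V_S-V_{S'}$
  vanishes almost everywhere on its zero set. So for almost every $h$, each minimizer
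  is unique and is determined by the optimal value.

  If $d\ge2$, then for almost every dataset no two $x_i$ are collinear. The $\varphi_i$
  then have distinct kinks, and are linearly independent. They are also odd in $a$, so
  the vectors $(\varphi_i(\theta))_i$ positively span $\R^n$, and $\bgamma>0$. The set
  of datasets where uniqueness fails is semialgebraic, hence measurable, and it is null
  by the previous paragraph and Fubini's theorem.

  For the second part, take any sequence of infinite-width runs with $\delta\to0$, and
  apply Lemma~\ref{lem:monotone} to their first windows of length $1$. We have
  $\gamma(0)=0$, and $\theta(0)$ is uniform on the sphere. If $\gamma(1)=0$, then
  $\dot\theta=0$ by \eqref{eq:monotone}. Then \eqref{eq:chain} gives $g_q\equiv0$ for
  some $q\in\Delta_n$, which contradicts $\bgamma>0$ by \eqref{eq:weak}. Hence there is
  $c>0$, which we may take outside $\Gamma$, such that the first window ends with
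  margin at least $c$ for all small $\delta$. By \eqref{eq:basic} and \eqref{eq:conv},
  it ends at an $o(1)$-settled time, and Theorem~\ref{thm:dual} applies.
\end{proof}

\section{Open problems}

Lemma~\ref{lem:density} may supply the neurons we need with very small probability. It
would be useful to identify data for which a moderate width suffices, and to obtain a
rate as \citet{jt_dual} do in the linear case. We also do not know whether
Theorem~\ref{thm:global} holds with zero initial velocity, or whether
Assumption~\ref{as:fit} holds at every initialization scale. Finally, it remains to
determine how small a fraction of the maximum margin plain gradient descent can reach
at infinite width.

\appendix

\section{Omitted proofs from Section~\ref{sec:counter}}\label{app:counter}

The parameters $\alpha$, $k$, $\zeta$, $1/T_1$, $\sigma$, $r$, $\eta$ are chosen in this
order, each small enough in terms of the earlier ones, and with $1/r$ an integer. Small
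$\sigma$ loses no generality: replacing $(x_i,\theta,\eta)$ by
$(hx_i,\theta/\sqrt h,\eta/h)$ with $h<1$ preserves the dynamics and the ratio
$\gamma_t/\bgamma$. The symbols $c,L$ denote small and large absolute constants, and
$c_\zeta>0$ may depend on $\alpha,k,\zeta$; all may change from line to line. Until the
last paragraph, $\beta=0$.

In this appendix, $i\in\{1,\dots,5\}$ indexes directions. Let $u_i:=\ip{w}{e_i}$, and
call $i$ \emph{active} if $u_i>0$. The angles of $w$ at which the five directions are
active are
\[
  (-40,140),\quad(-140,40),\quad(-90,90),\quad(-40+\alpha,140+\alpha),\quad
  (50+\zeta,230+\zeta).
\]
Let $\eta_0:=\eta/n$ and $F_i:=y_i\Phi_t(e_i)$. Let
$\lambda_i:=\eta_0\sum_x\|x\|\ell'(-\|x\|F_i)$, summed over the examples in direction
$i$. One step is
\[
  (w,a)\mapsto\bigl(w+az,\ a+\ip{z}{w}\bigr),\qquad
  z:=\sum_{i\text{ active}}\lambda_iy_ie_i.
\]
Here $\|z\|\le\min\{\heta_t,2\eta_0\}$, and $z$ lies in the convex cone $\cK$ of angles
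$[-50,50+\alpha]$. A neuron with $w=0$ never moves again.

Up to rounding, set $t_1:=T_1/\eta_0$, $t_4:=\ln(1/r)/(4\eta_0)$, $t_2:=t_4/3$ and
$t_3:=2t_4/3$. A \emph{seed} is a neuron with $2\|w_0\|<|a_0|<3\|w_0\|$ of one of three
kinds: $a_0>0$ and angle in $(41,49)$; $a_0>0$ and angle in $(-110,-100)$; or $a_0<0$
and angle in $(170,190)$. We use only that $\sigma^2\le M_0\le4\sigma^2$, and that each
kind of seed contributes at least $cM_0$ to $M_0$. This holds for $m=\infty$, and almost
surely for all large $m$. Since $M_t\le M_0e^{4\eta_0t}$ and $|F_i|\le M_t/2$,
\begin{align}
  0.4\,(1,r,\zeta,k,k)\le\lambda/\eta_0&\le0.6\,(1,r,\zeta,k,k)
  &&\text{for }t\le t_1,\label{eq:early}\\
  \lambda_1\ge\eta_0/3,\qquad\lambda_2&\le2r\eta_0&&\text{for }t\le t_4.\label{eq:mid}
\end{align}
The next three lemmas hold at all times $t$ such that $\sum_{j<t}\heta_j^2\le\delta$,
where $\delta$ is a small absolute constant. We remove this restriction at the end.

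\begin{lemma}\label{lem:balance}
  Fix a neuron, and let $R:=\|\theta_0\|$ and $I_t:=\|w_t\|^2-a_t^2$. Then:
  \begin{enumerate}
    \item[(a)] $I_{t+1}\ge(1-\|z_t\|^2)I_t$;
    \item[(b)] $|I_t-I_0|\le(R^2+\|w_t\|^2)/10$;
    \item[(c)] if $a_{t-1}a_t\le0$, then $\|w_t\|\le2R$ and $|a_t|\le R$;
    \item[(d)] $\operatorname{sign}(a_t)w_t$ is within distance $2R$ of $\cK$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We have $I_{t+1}-I_t=a_t^2\|z_t\|^2-\ip{z_t}{w_t}^2$, which gives (a). Assume (b) and
  (c) before time $t$. Between consecutive sign changes of $a$, the increments of $w$
  all lie in $\cK$ or all lie in $-\cK$. As $\cK$ is within $51$ degrees of $e(0)$, any
  partial sum of these increments has norm at most twice that of their total. Hence
  $\|w_j\|\le L(R+\|w_t\|)$ for all $j<t$, and by (b) the same holds for
  $\|\theta_j\|$. This gives $|I_t-I_0|\le L\delta(R^2+\|w_t\|^2)$, and so (b). If
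  $a_{t-1}a_t\le0$, then $|a_t|\le\|z_{t-1}\|\|w_{t-1}\|\le L\sqrt\delta(R+\|w_t\|)$,
  and (c) follows from (b). Finally, (d) follows by summing the increments since the
  last sign change, or since time $0$.
\end{proof}

We prove the following two statements by a joint induction on $t$.
\begin{itemize}
  \item[(W)] $\lambda_4\le2\lambda_5$ and $\lambda_3\le\lambda_1/10$; if $t\ge t_2$,
  then also $\lambda_3\le\lambda_2/10$.
  \item[(V)] If $t\ge t_4$, then no neuron has its angle in $C=(-40,40)$.
\end{itemize}
Under (W), the geometry of the five directions gives
\begin{align}
  \ip{z}{e_5}&\le-\lambda_5/2&&\text{if $5$ is active},\label{eq:g5}\\
  \ip{z}{e_1}&\ge\lambda_1-\lambda_2\1[u_2>0]&&\text{if $1$ is active},\label{eq:g1}\\
  \ip{z}{e_2}&\le-\lambda_1/10+\lambda_2\1[u_2>0]
  &&\text{at angles in }(-40,41].\label{eq:g2}
\end{align}

\begin{lemma}\label{lem:void}
  If (W) holds at all times before $t$, then (V) holds at time $t$.
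\end{lemma}
\begin{proof}
  At angle $\phi$, the counterclockwise component of $z$ is
  $D:=\sum_{i\text{ active}}\lambda_iy_i\sin(\phi_i-\phi)$, where $\phi_i$ is the angle
  of $e_i$. A step turns $w$ by less than $180$ degrees, in the direction given by the
  sign of $aD$, and by an amount increasing in $|a|$.

  \emph{Step 1: from time $t_1/2$ on, every neuron with angle in
  $J:=(-80,50+\zeta]$ has $a>0$.} Note that $J=\{\ip{w}{e(10)}>0,\ u_5\le0\}$. If
  $a\le0$ and $w\notin J$, then the next $w$ is outside $J$, by \eqref{eq:g5} and
  $\ip{z}{e(10)}\ge0$. If $a>0$ and the next $a$ is nonpositive, then
  $\lambda_5u_5\ge a$, so the next $u_5$ is at least $u_5(1-\lambda_5\|z\|)>0$. Thus a
  neuron with $a\le0$ and $w\in J$ has had both properties since time $0$.

  Up to time $t_1$, on $J$ we have $\ip{z}{w}\ge\lambda_3u_3\ge c_\zeta\eta_0\|w\|$ and
  $D\ge c_\zeta\eta_0$. For the latter, use \eqref{eq:early}. On $(-80,-1]$, direction
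  $3$ contributes at least $c\zeta\eta_0$, and the only negative term is
  $O(r\eta_0)$. On $[-1,50+\zeta]$, direction $4$ contributes at least
  $ck\alpha\eta_0$, and the negative terms are $O(\zeta\eta_0)$.

  Consequently there is $\kappa_\zeta>0$ with the following property. If the neuron
  stays in $J$ and ever has $|a|\le\kappa_\zeta\|w\|$, then $a$ becomes positive within
  $1/\eta_0$ steps, since $\|w\|$ changes by a factor of at most $2$ meanwhile.
  Otherwise, it turns clockwise by at least $c_\zeta\eta_0$ in every step, and leaves
  $J$. For large $T_1$, one of these happens before time $t_1/2$.

  \emph{Step 2: from time $t_1$ on, every neuron in $J$ has
  $G:=a+u_1^+-\kappa\ip{w}{e(10)}>0$,} where $\kappa$ is a small absolute constant.
  Suppose a neuron in $J$ has $G\le0$ at a time after $t_1/2$. Then
  $0<a\le\kappa\|w\|$, and its angle is below $-39$. One step earlier, it had angle in
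  $(-81,-38)$ and $|a|\le2\kappa\|w\|$, and it had $a>0$ by the argument of Step~1.

  In that step, each active $i\in\{1,4\}$ adds at least
  $\lambda_ia(\ip{e_i}{e_1}-\kappa)\ge0$ to $G$. Each $i\in\{2,3\}$ adds at least
  $\lambda_i(u_i-2a)\ge c\lambda_i\|w\|$. So the earlier state had $G<0$, and was in
  $J$. Repeating this, the neuron was in $J$ with $G\le0$ throughout $[t_1/2,t_1]$. On
  this interval $\|w\|$ is nondecreasing, while $G$ starts above $-\kappa\|w\|$ and
  gains at least $c_\zeta\eta_0\|w\|$ per step. For large $T_1$ this is a
  contradiction.

  \emph{Step 3: from time $t_1$ on, no neuron with $a>\|w\|$ has its angle in
  $B:=[140,230+\zeta)$.} By Lemma~\ref{lem:balance}(a), such a neuron has had
  $|a|>\|w\|$ at all earlier times, and hence has never changed sign. It cannot enter
  $B$, because outside $B$ the vectors $w$ and $z$ lie in a common convex cone disjoint
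  from $B$. Namely, if $w$ has angle in $[40,140)$, $(-40,40)$ or $[-130+\zeta,-40]$,
  then $z$ has angle in $[-40,51]$, $[-50,51]$ or $[-50,0]$, respectively.

  Up to time $t_1$, \eqref{eq:early} gives $D\le-c_\zeta\eta_0$ on $[140,140+\alpha)$
  and $D\ge c_\zeta\eta_0$ on the rest of $B$. The neuron therefore turns monotonically
  out of $B$ before time $t_1$.

  \emph{Step 4: no neuron enters $C$ after time $t_3$.} We prove this together with
  Step~5, by induction on time. From time $t_2$ on, the set
  \[
    Y:=\{a>0,\ \text{angle in }[-130+\zeta,-40]\}
  \]
  is invariant. Indeed, only directions $2$ and $3$ can be active there, and by (W) the
  angle of $z$ lies in $[-50,-40]$.

  By Step~1, a neuron about to enter $C$ has $a>0$, and it is not in $Y$. If
  $a\le2\|w\|$, it turns by less than one degree. Its angle is then in $[40,41]$, and
  \eqref{eq:g2} prevents the entry.

  Suppose instead that $a>2\|w\|$, and let $b:=(a^2-\|w\|^2)^{1/2}$. By
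  Lemma~\ref{lem:balance}(a), we had $a\ge b$ at all earlier times. Since time $t_2$
  the neuron has been outside both $Y$ and $B$, so direction $1$ has been active. By
  \eqref{eq:g1} and \eqref{eq:mid}, $u_1$ gained at least $\eta_0b/6$ in each step up
  to time $t_4$. It did not decrease after $t_4$, because $C$ was then empty. As
  $\eta_0(t_3-t_2)\ge6$ for small $r$, we get $\|w\|\ge u_1\ge b$. This contradicts
  $a>2\|w\|$.

  \emph{Step 5: $C$ is empty at time $t_4$.} By Step~4, a neuron in $C$ at that time
  has been there since $t_3$. On this interval $a$ and $u_1$ are nondecreasing, and $a$
  gains at least $\lambda_1u_1$ per step. By Step~2, it has
  $a\ge\kappa\|w_{t_3}\|/4$ after $3/\eta_0$ steps. By \eqref{eq:g2} and
  \eqref{eq:mid}, $u_2$ is nonincreasing, and from then on loses at least
  $c\eta_0\|w_{t_3}\|$ per step. For small $r$, this makes $u_2$ negative before time
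  $t_4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:weights}
  If (W) holds before time $t$ and (V) holds up to time $t$, then (W) holds at time
  $t$.
\end{lemma}
\begin{proof}
  For $t\le t_1$ this follows from \eqref{eq:early}. For later times, we compare the
  neurons serving direction $1$ with those serving direction $5$.

  Call a neuron \emph{anchored} if $a>0$, $u_2\le0<u_1$, and either $u_1\ge10R$ or it
  is a seed of the first kind. We claim that it then stays anchored. By
  Lemma~\ref{lem:balance}(b), it has $\|w\|/2\le a\le L\|w\|$; for seeds, this uses
  that $u_1$ has not decreased. It thus keeps its sign and turns by less than one
  degree. So $u_2$ stays nonpositive by \eqref{eq:g2}, and $u_1$ grows by a factor of
  at least $1+\lambda_1/2$ by \eqref{eq:g1}. Define
  \[
    A:=\E\,u_1^2\,\1[\text{anchored}],\qquad
    N:=M_0+\E\,(a^2-4R^2)^+\1[a<0],\qquad
    M^+:=\E\|\theta\|^2\1[a>0].
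  \]
  Lemma~\ref{lem:balance}(b) gives $\E\|\theta\|^2\1[a<0]\le LN$. While $a<0$, the
  value $|a|$ gains at most $\lambda_5u_5^+$ per step. Using also
  Lemma~\ref{lem:balance}(c),
  \begin{equation}\label{eq:masses}
    A_0\ge cM_0,\qquad A_{j+1}\ge(1+\lambda_1)A_j,\qquad
    N_0=M_0,\qquad N_{j+1}\le(1+L\lambda_5)N_j.
  \end{equation}

  We next verify the following bounds on the outputs:
  \begin{gather*}
    F_3\ge cM^+-LM_0,\qquad F_4\ge cA-LN,\qquad
    F_1\le L(A+M_0)\ \text{ from time $t_4$ on},\\
    cN-L\bigl(\alpha A+\sqrt{M_0A}+M_0\bigr)\le F_5\le LN.
  \end{gather*}
  By Lemma~\ref{lem:balance}(d), $\operatorname{sign}(a)u_3\ge c\|w\|-LR$, which with
  (b) gives the bound on $F_3$. Anchored neurons have $u_4\ge cu_1$, which gives the
  bound on $F_4$. By (V), from time $t_4$ on every neuron with $u_1>0$ has angle in
  $[40,140)$, where $u_3\le u_1$. If it has $a>0$, then $\|\theta\|\le L(u_1+R)$, which
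  gives the bound on $F_1$. The upper bound on $F_5$ is immediate.

  For the lower bound on $F_5$, consider first $a<0$. By \eqref{eq:g5}, the positive
  part of $|a|-2u_5^+$ does not increase while $a$ stays negative. It is thus at most
  $R$, by Lemma~\ref{lem:balance}(c). Hence $|a|u_5^+\ge a^2/4$ whenever $|a|\ge2R$.
  Now consider $a>0$ and $u_5>0$. By Lemma~\ref{lem:balance}(d), either
  $\|\theta\|\le LR$, or the neuron is anchored with angle in $(50,52)$ and
  $u_5\le L(\alpha u_1+R)$. The Cauchy--Schwarz inequality completes the bound.

  Choose an absolute constant $c_*$ such that $N\le c_*A$ implies $F_4\ge2F_5^+$. Take
  $\alpha$ so small that $A\ge M_0/\alpha^2$ implies $F_3\ge cM^+$, and also implies
  $F_5\ge cA$ if $N\ge c_*A/2$. Take $k$ so small that $\lambda_5\le4k\lambda_1$
  implies $L\lambda_5\le\lambda_1/2$ in \eqref{eq:masses}.

  Up to time $t_4$, we have $\lambda_5\le4k\lambda_1$ by \eqref{eq:mid}. So for large
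  $T_1$, both $A\ge M_0/\alpha^2$ and $N\le c_*A$ hold on $[t_1,t_4]$. The first
  inequality persists since $A$ is nondecreasing. The second could fail only after a
  step that starts with $N\ge c_*A/2$. In such a step,
  \[
    \lambda_5\le2k\eta_0e^{-ckA}\qquad\text{and}\qquad
    \lambda_1\ge\tfrac12\eta_0e^{-LrA}.
  \]
  For small $r$ this gives $\lambda_5\le4k\lambda_1$, so $N/A$ does not increase.

  Hence $F_4\ge2F_5^+$ at time $t$, and so $\lambda_4\le2\lambda_5$. Finally,
  \[
    \lambda_3\le2\zeta\eta_0e^{-c\zeta M^+},\qquad
    \lambda_1\ge\tfrac12\eta_0e^{-rM^+},\qquad
    \lambda_2\ge\tfrac12r\eta_0e^{-rM^+}.
  \]
  This gives $\lambda_3\le\lambda_1/10$. For $t\ge t_2$, \eqref{eq:mid} and
  \eqref{eq:masses} give $M^+\ge A\ge c\sigma^2r^{-c}$, so that
  $\lambda_3\le\lambda_2/10$ for small $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
  Let $\tau_t:=\sum_{j<t}\heta_j$. We first show that the norm grows exponentially in
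  $\tau_t$ for as long as $\sum_{j<t}\heta_j^2\le\delta$.

  Seeds of the second kind are still in $Y$ at time $t_2$, since only direction $2$ has
  acted on them, with total weight at most $r\ln(1/r)$. They then stay in $Y$, and
  $a+u_2$ grows by a factor of at least $1+\lambda_2$ per step. Seeds of the third kind
  keep $a\le-\|w\|/2$ by Lemma~\ref{lem:balance}(b), so by \eqref{eq:g5} their $u_5$
  grows by a factor of at least $1+\lambda_5/4$ per step. Moreover, (W) gives
  $\heta_t\le3(\lambda_1+\lambda_2+\lambda_5)/r$. Together with \eqref{eq:masses}, this
  yields
  \begin{equation}\label{eq:exp}
    M_t\ge c_1e^{c_2\tau_t},
  \end{equation}
  where $c_1,c_2>0$ do not depend on $\eta$ or $m$.

  On the other hand, let $p_*:=(\min_lp_{t,l})^+$. Each example $l$ has
  $q_{t,l}\le2e^{p_*-p_{t,l}}$, so $\ip{q_t}{p_t}\le p_*+n$. Expanding the square in
  the update gives
  \begin{equation}\label{eq:rate}
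    \ln M_{t+1}-\ln M_t\le\heta_t\bigl(4\gamma_t^++4n/M_t+\eta\bigr).
  \end{equation}
  Choose $c_3\in(0,c_2/8)\setminus\Gamma$, and take the corresponding $\epsilon$ from
  Theorem~\ref{thm:dual}, with $\bar\beta=1/2$ and $\bar\eta=1$. Choose $\tau'$ with
  $c_1e^{c_2\tau'}\ge\max\{1/\epsilon,32n/c_2\}$, and let $\eta\le c_2/8$.

  If $\gamma_t<c_3$ whenever $\tau_t\in[\tau',\tau'']$, then by \eqref{eq:rate},
  $\ln M_t$ grows at rate at most $3c_2/4$ on this range. As $M_t\le M_0e^{2\tau_t}$
  always holds, this contradicts \eqref{eq:exp} for some $\tau''$ independent of $\eta$
  and $m$. Since $\heta_j\le\eta$, the lemmas do apply on this range once
  $\eta(\tau''+2)\le\delta$.

  So there is a time $t_0$ with $\tau_{t_0}\le\tau''$, $\gamma_{t_0}\ge c_3$ and
  $M_{t_0}\ge1/\epsilon$. It is $\epsilon$-settled for small $\eta$. By
  Theorem~\ref{thm:dual}, $M_t\to\infty$, the margin has a positive limit, and
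  $\sum_t\heta_t^2\le\eta\tau''+\eta\le\delta$. The lemmas therefore hold at all times.

  By (V), no neuron is active on both directions $1$ and $2$ after time $t_4$. Hence
  $F_1+F_2\le M_t/2$, and $\gamma_t\le1.01r/4=0.2525r$. Now put mass $0.99$ on the
  neuron $(e(0),1)/\sqrt2$ and mass $0.01$ on $(e(180),-1)/\sqrt2$. For small $r$, this
  shows that
  \[
    \bgamma\ge0.99\,r\cos(50^\circ)/2>0.318r.
  \]
  Since $0.2525/0.318<4/5$, the first part follows.

  For the second part, Theorem~\ref{thm:dual} shows that the infinite-width run with
  $\beta=0$ has an $(\epsilon/2)$-settled time $t$ with $\gamma_t>c_3$. Each step of
  that run is piecewise linear with invertible pieces, so almost no neuron ever lies on
  a kink. By induction on $t$ and dominated convergence, $p_t$, $M_t$ and
  $\E\|v_t\|^2$ are therefore continuous in $\beta$ at $\beta=0$. For all small
  $\beta>0$, Theorem~\ref{thm:dual} then gives Assumption~\ref{as:fit}, and
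  Theorem~\ref{thm:global} gives $\gamma_t\to\bgamma$.
\end{proof}

\end{document}
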